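# Laplacian Constrained Precision Matrix Estimation: The Minimax Rate for Every Edge Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a Laplacian constrained precision matrix whose edges lie in a prescribed connected graph, under the symmetrized Stein loss. Pavez (2022) showed that the maximum likelihood estimator converges at rate $\sqrt{\log(p)/n}$, and asked for bounds that use the graph and for matching lower bounds. We determine the minimax rate for every graph, up to universal constants, once $n$ exceeds a constant times the logarithm of the maximum degree. The rate is $\bar m/n$, where $\bar m$ is the average of *effective degrees* that solve an explicit fixed point equation on the graph. The unregularized maximum likelihood estimator attains this rate, with no condition on the edge weights. A high probability version of the upper bound holds for all sub-Gaussian data. The proofs combine a martingale decomposition of the sample covariance with effective resistances and random spanning trees.

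## 1 Introduction

Many methods in signal processing and machine learning need a weighted graph, which often has to be learned from signals observed at its nodes. A standard model takes the precision matrix of the signals to be a combinatorial graph Laplacian (CGL). Prior knowledge, such as physical proximity, enters through a set $\mathcal E$ of allowed edges.

Let $\mathcal L_p(\mathcal E)$ be the set of CGLs of connected weighted graphs on $p$ nodes with edges in $\mathcal E$. Given signals $x_1,\dots,x_n\in\mathbb R^p$, the CGL estimator (CGLE) of Egilmez et al. (2017) is
$$
\widehat L=\operatorname*{arg\,min}_{L\in\mathcal L_p(\mathcal E)}\ -\log{\det}^\dagger(L)+\operatorname{tr}(LS),\qquad S=\frac1n\sum_{k=1}^n x_kx_k^\top, \tag{1}
$$
where $\det^\dagger$ is the pseudo-determinant.

The main theorem of Pavez (2022) bounds the symmetrized Stein loss of $\widehat L$ by $O(\sqrt{\log(p)/n})$, whatever $\mathcal E$ is. A separate argument gives $O(\log(p)/n)$ when $\mathcal E$ is a tree. That paper leaves open what happens between these cases, and whether either rate is optimal.

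We answer both questions. The relevant quantities are the *effective degrees* $m_1,\dots,m_p$, defined as the unique positive solution of
$$
m_i=\min\Big\{n,\ \sum_{j:(i,j)\in\mathcal E}\exp\Big(-\frac{m_im_j}{n}\Big)\Big\},\qquad i=1,\dots,p. \tag{2}
$$
Write $\bar m$ for their average and $d_{\max}$ for the maximum degree of $\mathcal E$. We prove the following.

- Under the sub-Gaussian assumption of Pavez (2022), the CGLE has loss $O((\bar m+\log p)/n)$ with probability $1-2/p^2$ (Theorem 2). Both earlier bounds follow from this one.
- For Gaussian data the expected loss is $O(\bar m/n)$ as soon as $n\gtrsim\log(1+d_{\max})$ (Theorem 3).
- In the same range, and for every $\mathcal E$, no estimator has worst case risk of smaller order than $\bar m/n$ (Theorem 4).

Table 1 lists some consequences.

**Table 1.** Minimax rates in the symmetrized Stein loss (Corollary 1 and Theorems 3 and 4).

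| Edge set $\mathcal E$ | Bound of Pavez (2022) | Minimax rate, attained by the CGLE |
|---|---|---|
| Tree | $\log(p)/n$ | $1/n$ |
| Bounded average degree (grids, planar graphs) | $\sqrt{\log(p)/n}$ | $1/n$ |
| $d$-regular | $\sqrt{\log(p)/n}$ | $\sqrt{\log(1+d^2/n)/n}$ |
| Complete | $\sqrt{\log(p)/n}$ | $\sqrt{\log(1+p^2/n)/n}$ |
| Complete bipartite, smaller side $b$ | $\sqrt{\log(p)/n}$ | $\frac{\log(1+b)}{n}+\sqrt{\frac bp\cdot\frac{\log(1+bp/n)}{n}}$ |

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 studies equation (2). Upper and lower bounds are proved in Sections 5 and 6, and Section 7 concludes.

## 2 Related work

**Laplacian estimators.** The closest work is Pavez (2022). From it we take the loss, the existence criterion and the basic inequality (4). Ying et al. (2021) found minimax rates in Frobenius norm for sparse CGLs, using an adaptively penalized estimator. Later papers treat product graphs (Shi and Mishne, 2024) and sparsification of the CGLE (Echave-Sustaeta Rodríguez et al., 2026). We know of no published lower bound for CGLs in the symmetrized Stein loss.

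**Other Gaussian models.** For M-matrices without edge constraints and with correlations bounded away from one, Soloff et al. (2020) proved that $\sqrt{\log(p)/n}$ is the minimax rate in this loss when $n^\beta\lesssim p\le\exp(cn)$, with $\beta>1$. Devroye et al. (2020) found the total variation rate for Gaussian graphical models on a known graph. That loss does not tend to zero when $n<p$.

**Convex aggregation.** For regular graphs our rate has the shape known from convex aggregation (Tsybakov, 2003) and from localized Gaussian widths of convex hulls (Bellec, 2019). Those results concern quadratic losses and depend on the number of dictionary elements. Here the loss grows only linearly in large eigenvalues, and the number of edges does not determine the rate.

**Proof techniques.** Our martingale stops moving in the direction of any constraint that has become tight. This idea is due to Lovett and Meka (2015), in discrepancy theory. To pass from Gaussian to sub-Gaussian data we use a theorem of van Handel (2025) and a coupling of Hua et al. (2026). Chen and Sanz-Alonso (2026) applied the same coupling to sample moment tensors.

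## 3 Preliminaries

Throughout, $p\ge2$ and $\mathcal E$ is the edge set of a fixed connected simple graph on $[p]$. Its unweighted degrees are $d_i$, and their average is $\bar d$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the trace inner product and its norm.

For a pair $e=(i,j)$, the vector $g_e=g_{ij}$ equals $1$ at $i$, $-1$ at $j$ and $0$ elsewhere. A CGL is a matrix $L=\sum_e w_eg_eg_e^\top$ with $w_e\ge0$. We regard such matrices as operators on $\mathbf 1^\perp$. On this space the CGL of a connected graph is positive definite, so $L^{-1}$ and $\det L$ stand for the pseudo-inverse and pseudo-determinant. The effective resistance of a pair is $r_e=g_e^\top L^{-1}g_e$.

The symmetrized Stein loss is $L^{ss}=D/(2(p-1))$, where
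$$
D(L_1,L_2)=\operatorname{tr}\big(L_1L_2^{-1}+L_2L_1^{-1}-2I\big)=\operatorname{tr}\big(L_1^{-1}(L_1-L_2)L_2^{-1}(L_1-L_2)\big).
$$
For two CGLs this equals $\sum_e(w_{1,e}-w_{2,e})(r_{2,e}-r_{1,e})$.

**Lemma 1.** *For any connected weighted graph on $[p]$ and any numbers $\xi_e\ge0$ on its edges,*
$$\sum_e w_er_e\xi_e\le\sum_i\max_{e\ni i}\xi_e .$$

*Proof.* By Kirchhoff's theorem, $w_er_e$ is the probability that $e$ belongs to a spanning tree drawn with probability proportional to the product of its weights (Lyons and Peres, 2016, Chapter 4). Root the tree and charge each edge to its endpoint farther from the root. ∎

Let $h_e=g_e^\top Sg_e$. Pavez (2022, Theorem 1 and its proof) shows that the CGLE exists when $h_e>0$ for all $e\in\mathcal E$. Its weights and resistances then satisfy the KKT conditions
$$
\hat r_e\le h_e,\qquad \hat w_e(h_e-\hat r_e)=0,\qquad e\in\mathcal E. \tag{3}
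$$
As noted there, these imply that for every $L^\star\in\mathcal L_p(\mathcal E)$,
$$
D(\widehat L,L^\star)\le\sum_{e\in\mathcal E}(\hat w_e-w_e^\star)(r_e^\star-h_e). \tag{4}
$$

Finally, we use the Maurey–Pisier inequality (Pisier, 1986). If $f$ is a locally Lipschitz function of a standard Gaussian vector and $q\ge2$, then
$$
\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f\|\,\big\|_{L^q}. \tag{5}
$$

## 4 Effective degrees

Equation (2) counts the edges at each node, discounting those that join two nodes of large effective degree. Put
$$
M=\sum_i m_i=p\bar m,\qquad t_e=\frac{m_im_j}{n},\qquad m_e=\min(m_i,m_j)\quad\text{for }e=(i,j).
$$

**Theorem 1.** *Equation (2) has a unique positive solution. If $n\ge\log(1+d_{\max})$, then:*

*(a) $\frac12\log(1+d_i)\le m_i\le d_i$, and in particular $m_i>1/3$;*

*(b) $M/2\le\sum_{e\in\mathcal E}\exp(-t_e)\le M$;*

*(c) $\displaystyle \frac M2\le\min_{y\in[0,n]^p}\Big\{\sum_iy_i+\sum_{(i,j)\in\mathcal E}\exp(-y_iy_j/n)\Big\}\le2M$.*

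Part (c) makes $\bar m$ easy to evaluate. Define $\psi_n(d)=\sqrt{n\log(1+d^2/n)}$, which is at most $d$.

**Corollary 1.** *Let $n\ge\log(1+d_{\max})$.*

*(a) For every $\mathcal E$, $\bar m\le3\psi_n(\bar d)$.*

*(b) If $\mathcal E$ is $d$-regular, then $\bar m\ge\psi_n(d)/4$.*

*(c) If $\mathcal E$ is complete bipartite with sides of sizes $a\ge b$, then $M\asymp a\log(1+b)+\sqrt{ab}\,\psi_n(\sqrt{ab})$.*

The corollary is proved in Appendix A.

### 4.1 Proof of Theorem 1

The function $\varphi(x)=\int_x^\infty\exp(-\exp(y)/n)\,dy$ is positive and convex, and tends to infinity as $x\to-\infty$. Hence
$$\sum_i\exp(s_i)+\sum_{(i,j)\in\mathcal E}\varphi(s_i+s_j)$$
is strictly convex and coercive on $(-\infty,\log n]^p$. With $m_i=\exp(s_i)$, its optimality conditions are exactly (2). This gives existence and uniqueness. Call $i$ *saturated* if $m_i=n$.

(a) The upper bound is immediate, as is the lower bound at saturated nodes. At any other node, $m_j\le n$ gives $m_i\ge d_i\exp(-m_i)$. Thus $d_i\le m_i\exp(m_i)\le\exp(2m_i)-1$.

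(b) Summing (2) gives the lower bound. Edges with an unsaturated endpoint contribute at most the sum of $m_i$ over unsaturated nodes. The other edges contribute at most $d_{\max}\exp(-n)\le1\le m_i$ for each saturated node $i$.

(c) Taking $y=m$ gives the upper bound. Now fix $y\in[0,n]^p$. If $y_iy_j>m_im_j$, then one endpoint $v$ has $y_v>m_v$, and so is unsaturated. Such edges contribute at most $\sum_{v:y_v>m_v}m_v\le\sum_vy_v$ to $\sum_e\exp(-t_e)$. Every other edge has $\exp(-t_e)\le\exp(-y_iy_j/n)$. The lower bound now follows from (b). ∎

## 5 Consistency

Up to the naming of constants, the following is Assumption 1 of Pavez (2022), together with the requirement that $\mathcal E$ contain the true edges.

**Assumption 1.** The signals are i.i.d. copies of a centered vector $x$ with covariance $\Sigma^\star=(L^\star)^{-1}$, where $L^\star\in\mathcal L_p(\mathcal E)$. There is $K\geq1$ such that for all $u$ and all $t>0$,
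$$\mathbb P\big(|u^\top x|>Kt\sqrt{u^\top\Sigma^\star u}\big)\le2\exp(-t^2/2).$$

**Theorem 2.** *Under Assumption 1 there is a constant $C_K$, depending only on $K$, with the following property. If $s\ge1$ and $n\ge C_K(s+\log p)$, then with probability at least $1-2\exp(-s)$ the CGLE exists and*
$$
L^{ss}(\widehat L,L^\star)\le C_K\,\frac{\bar m+s}{n}.
$$

Take $s=2\log p$. Corollary 1(a) then gives the bound $O(\sqrt{\log(p)/n})$ for every $\mathcal E$. It also extends the bound $O(\log(p)/n)$ from trees to all graphs of average degree $O(\log p)$.

For Gaussian data, the dimension disappears from both the bound and the sample size condition.

**Theorem 3.** *Let the signals be i.i.d. $N(0,(L^\star)^{-1})$ with $L^\star\in\mathcal L_p(\mathcal E)$. If $n\ge\max\{8,\log(1+d_{\max})\}$, then*
$$
\mathbb E\,L^{ss}(\widehat L,L^\star)\le C\,\frac{\bar m}{n}.
$$

Both theorems follow from one inequality, which we state in whitened coordinates. Put
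$$
z_k=(L^\star)^{1/2}x_k,\qquad G_k=I-z_kz_k^\top,\qquad G=\frac1n\sum_kG_k,\qquad u_e=\frac{(L^\star)^{-1/2}g_e}{\sqrt{r_e^\star}} .
$$
The $u_e$ are unit vectors, and $u_e^\top Gu_e=1-h_e/r_e^\star$. A matrix $L\in\mathcal L_p(\mathcal E)$ corresponds to
$$A=(L^\star)^{-1/2}L(L^\star)^{-1/2}=\sum_e a_eu_eu_e^\top,\qquad a_e=w_er_e^\star .$$
Write $D(A)=\operatorname{tr}(A+A^{-1}-2I)=D(L,L^\star)$. The true weights $a^\star$ give $A=I$, and (4) becomes
$$
D(\widehat A)\le\langle G,\widehat A-I\rangle. \tag{6}
$$
For symmetric $B$ we have $\langle B,A-I\rangle=\langle BA^{1/2},A^{1/2}-A^{-1/2}\rangle$. The Cauchy–Schwarz inequality therefore gives
$$
|\langle B,A-I\rangle|^2\le D(A)\sum_ea_e\|Bu_e\|^2. \tag{7}
$$

**Proposition 1.** *Let the $z_k$ be independent standard Gaussian vectors, let $n\ge\log(1+d_{\max})$, and let $0<\epsilon\le1/4$. There are nonnegative random variables $\Xi$ and $(\zeta_e)_{e\in\mathcal E}$ with*
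$$
\mathbb E\,\Xi\le\frac{CM}{\epsilon n},\qquad\Big\|\max_{e\ni i}\zeta_e\Big\|_{L^2}\le\frac{Cm_i}{\epsilon n}\quad\text{for all } i,
$$
*such that, simultaneously for all $a\ge0$ with $A\succ0$,*
$$
|\langle G,A-I\rangle|\le C\epsilon D(A)+\Xi+\sum_e(a_e+a_e^\star)\zeta_e .
$$

### 5.1 Proof of Proposition 1

We reveal the samples one at a time and split $G$ into three martingales. Two of them have small quadratic forms on every edge. The third is controlled through (7). The concentration results we need are Lemmas 4 and 5 in Appendix B.

If $u$ is a unit vector, $P$ is an orthogonal projection and $\tilde u=(I-P)u$, then
$$
\|uu^\top-\tilde u\tilde u^\top\|_F^2=1-\|\tilde u\|^4\le\min\{1,\,2\|Pu\|^2\}. \tag{8}
$$

**Step 1: an initial subspace.** For each integer $\ell\ge0$, let $U_\ell=\{i:m_i\ge2^{-\ell}n\}$. Let $P_\ell$ be the orthogonal projection onto the span of the vectors $(L^\star)^{-1/2}g_{ii'}$ with distinct $i,i'\in U_\ell$. Put $Y=\sum_\ell2^{-\ell}P_\ell$. Since $P_\ell$ has rank at most $|U_\ell|$,
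$$
\|Y\|\le2,\qquad\operatorname{tr}Y\le2M/n.
$$
Write each edge as $e=(i,j)$ with $m_i\ge m_j$. Define its level $\ell$ by $2^{-\ell}\le m_i/n<2^{1-\ell}$, and set $\beta_e=\|P_\ell u_e\|$ and $\tilde u_e=(I-P_\ell)u_e$. Then
$$
(m_i/n)\beta_e^2\le2u_e^\top Yu_e. \tag{9}
$$

Let $V_0$ be the space of symmetric matrices spanned by $u_eu_e^\top$ for edges with $t_e\le1$ and by $\tilde u_e\tilde u_e^\top$ for edges with $t_e>1$. By Theorem 1(b), at most $3M$ edges have $t_e\le1$.

Edges $(i,j)$ and $(i',j)$ of the same level have parallel vectors $\tilde u_e$, because $g_{ij}-g_{i'j}=g_{ii'}$. Moreover, $t_e>1$ forces $2^\ell<2m_j$, which leaves at most $2m_j$ levels for each $j$. Hence $\dim V_0\le5M$. By (8), the squared distance from $u_eu_e^\top$ to $V_0$ is at most $\min\{1,2\beta_e^2\}$.

**Step 2: freezing edges.** Give each edge the threshold
$$
\tau_e=4\epsilon\frac{m_i}{n}\beta_e^2+\frac{m_j}{\epsilon n}.
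$$
For $k=1,\dots,n$, let $\Pi_k$ be the orthogonal projection onto $V_{k-1}$ in the space of symmetric matrices, and put
$$
R_k=\frac1n\sum_{l\le k}(G_l-\Pi_lG_l).
$$
An edge is *frozen* at the first $k$ for which $|u_e^\top R_ku_e|>\tau_e$. Let $V_k$ be spanned by $V_0$ and the matrices $u_eu_e^\top$ of the edges frozen up to time $k$.

The increments of $u_e^\top R_ku_e$ are $\langle B_k,G_k\rangle/n$, where $B_k=u_eu_e^\top-\Pi_k(u_eu_e^\top)$. The matrix $B_k$ depends only on earlier samples, and $\|B_k\|_F^2\le\min\{1,2\beta_e^2\}$. It vanishes after $e$ is frozen, and it vanishes at all times if $t_e\le1$.

Apply Lemma 4(a) with $\eta=\epsilon m_i/n$ and $s=t_e$. It shows that $e$ is frozen with probability at most $2\exp(-t_e)$. By Theorem 1(b),
$$
\mathbb E\dim V_n\le7M. \tag{10}
$$

The final value $|u_e^\top R_nu_e|$ exceeds $\tau_e$ by at most one increment. By Lemma 4(b), with probability at least $1-3\exp(-s)$ every increment has absolute value at most
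$$\frac{4s}n+\frac{4\sqrt2\,\beta_e\log n}{n}.$$
If $t_e>1$, the arithmetic–geometric mean inequality gives $\tau_e\ge4\beta_e\sqrt{t_e/n}\ge4\beta_e\log(n)/n$. Using (9), for each edge and with probability at least $1-3\exp(-s)$,
$$
|u_e^\top R_nu_e|\le3\tau_e+\frac{4s}n\le24\epsilon\,u_e^\top Yu_e+\frac{3m_e}{\epsilon n}+\frac{4s}n. \tag{11}
$$

**Step 3: removing directions of large variance.** Let $\Gamma_k=\sum_BB^2$, where $B$ runs over an orthonormal basis of $V_{k-1}$. This matrix does not depend on the basis, and its trace is $\dim V_{k-1}$. Let $Q_k$ be its spectral projection for the eigenvalues above $\epsilon^2n$, and write $Q_k^\perp=I-Q_k$. Put
$$
\bar Q=\frac1n\sum_kQ_k,\qquad\bar\Gamma=\frac1n\sum_kQ_k^\perp\Gamma_kQ_k^\perp .
$$
Then
$$
\|\bar Q\|\le1,\qquad\operatorname{tr}\bar Q\le\frac{\dim V_n}{\epsilon^2n},\qquad\|\bar\Gamma\|\le\epsilon^2n,\qquad\operatorname{tr}\bar\Gamma\le\dim V_n. \tag{12}
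$$
Define $Z$ and $R'$ by
$$
Z=\frac1n\sum_kQ_k^\perp(\Pi_kG_k)Q_k^\perp,\qquad G=R_n+R'+Z.
$$

We have $u_e^\top R'u_e=\frac1n\sum_k\langle B_k',G_k\rangle$, where $B'_k=\Pi_k(u_eu_e^\top-Q_k^\perp u_eu_e^\top Q_k^\perp)$. By (8), $\|B_k'\|_F^2\le\min\{1,2u_e^\top Q_ku_e\}$. Lemma 4(a) with $\eta=\epsilon$ gives, with probability at least $1-2\exp(-s)$,
$$
|u_e^\top R'u_e|\le4\epsilon\,u_e^\top\bar Qu_e+\frac s{\epsilon n}. \tag{13}
$$

Next, $Zu_e=\frac1n\sum_kT_k(G_k)$, where $T_k(B)=Q_k^\perp(\Pi_kB)Q_k^\perp u_e$. The map $T_k$ depends only on earlier samples and satisfies $\|T_k(B)\|\le\|B\|_F$. Its squared Hilbert–Schmidt norm is at most $u_e^\top Q_k^\perp\Gamma_kQ_k^\perp u_e\le n$. For $s\ge1$, Lemma 5 gives, with probability at least $1-\exp(-s)$,
$$
\|Zu_e\|^2\le C_0\Big(\frac{u_e^\top\bar\Gamma u_e}{n}+\frac sn+\frac{s^2}{n^2}\Big). \tag{14}
$$

**Step 4: combining the bounds.** Set
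$$
H=24\epsilon Y+4\epsilon\bar Q+\frac{C_0}{\epsilon n}\bar\Gamma,\qquad
\zeta_e=\Big(|u_e^\top(R_n+R')u_e|+\frac{\|Zu_e\|^2}{\epsilon}-u_e^\top Hu_e\Big)_+ .
$$
By Step 1, (10) and (12), the matrix $H\succeq0$ satisfies $\|H\|\le C\epsilon$ and $\mathbb E\operatorname{tr}H\le CM/(\epsilon n)$. By (11), (13) and (14), for all $s\ge1$,
$$
\mathbb P\Big(\zeta_e>\frac C\epsilon\Big[\frac{m_e+s}n+\frac{s^2}{n^2}\Big]\Big)\le6\exp(-s).
$$
Take a union bound over the edges at a node $i$ and integrate in $s$. These edges have $m_e\le m_i$. Also $\log d_i\le n$, and $1+\log d_i\le Cm_i$ by Theorem 1(a). The stated bound on $\max_{e\ni i}\zeta_e$ follows.

Now apply (7) to $Z$, and use $A-I=\sum_e(a_e-a_e^\star)u_eu_e^\top$ for $R_n+R'$. This yields
$$
|\langle G,A-I\rangle|\le\epsilon D(A)+\operatorname{tr}\big(H(A+I)\big)+\sum_e(a_e+a_e^\star)\zeta_e .
$$
Finally, $A\preceq2I+(A+A^{-1}-2I)$, and the matrix in parentheses is positive semidefinite with trace $D(A)$. Hence $\operatorname{tr}(HA)\le2\operatorname{tr}H+\|H\|D(A)$. The proposition holds with $\Xi=3\operatorname{tr}H$. ∎

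### 5.2 Proof of Theorem 2

**Localization.** Let $\mathcal K$ be the convex set of vectors $a\ge0$ such that $A\succ0$ and
$$
\sum_ea_e\xi_e\le2\sum_i\max_{e\ni i}\xi_e\quad\text{for all }\xi\ge0 .
$$
In particular, $\sum_ea_e\le2p$ on $\mathcal K$. Lemma 1 gives $a^\star\in\mathcal K$. By (3),
$$
\hat a_e=\hat w_e\hat r_e\cdot r_e^\star/h_e. \tag{15}
$$
Thus, whenever $h_e\ge r_e^\star/2$ for all $e\in\mathcal E$, the CGLE exists and Lemma 1 gives $\hat a\in\mathcal K$. By Bernstein's inequality and a union bound, this event has probability at least $1-\exp(-s)$ if $C_K$ is large enough.

Let $q=2s$ and $\rho=(M+pq)/(\epsilon^2n)$, with $\epsilon$ to be chosen. Define the deterministic seminorm
$$
F(B)=\sup\{|\langle B,A-I\rangle|:\ a\in\mathcal K,\ D(A)\le\rho\}.
$$
Suppose that $\hat a\in\mathcal K$ and $D(\widehat A)>\rho$. Put $A=I+\lambda(\widehat A-I)$ with $\lambda=\rho/D(\widehat A)$. Convexity gives $D(A)\le\rho$, and (6) gives $\langle G,A-I\rangle\ge\rho$. It is therefore enough to prove that $\mathbb P(F(G)\ge\rho)\le\exp(-s)$.

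**Gaussian data.** Proposition 1 and the definition of $\mathcal K$ give
$$\mathbb EF(G)\le C\epsilon\rho+\frac{CM}{\epsilon n}\le C\epsilon\rho .$$
Observe that $(A-I)^2=(A+A^{-1}-2I)A\preceq D(A)\,A$. As a function of $(z_1,\dots,z_n)$, $F(G)$ therefore satisfies
$$
\|\nabla F(G)\|^2\le\sup_A\frac4{n^2}\sum_k\|(A-I)z_k\|^2\le\frac{8\rho p}{n}\max_e\frac{h_e}{r_e^\star}.
$$
Each $nh_e/r_e^\star$ is $\chi^2_n$, and $\mathbb P(\chi_n^2>2n+3t)\le\exp(-t)$. Since $n\ge s+\log p$, the maximum has $L^q$ norm at most $C$. By (5),
$$
\|F(G)\|_{L^q}\le C\epsilon\rho+C\sqrt{\rho pq/n}\le C\epsilon\rho. \tag{16}
$$

**Sub-Gaussian data.** Let $z=(L^\star)^{1/2}x$ and let $\gamma$ be standard Gaussian. We use two results.

1. (van Handel, 2025, Theorem 1.1.) There is $\kappa=CK$ such that $\mathbb Ef(z)\le\mathbb Ef(\kappa\gamma/2)$ for every convex $f$.
2. (Hua et al., 2026, Proposition 3.3.) A finitely supported vector $z$ with this property can be coupled with $\gamma$ so that $\mathbb E[\gamma\mid z]=z/\kappa$ and the law of $\gamma$ given $z$ has a log-concave density with respect to the standard Gaussian measure.

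First let $z$ be any finitely supported vector with the property in item 1, not necessarily isotropic. The inequality of Brascamp and Lieb (1976) shows that $W(z)=\operatorname{Cov}(\gamma\mid z)$ satisfies $0\preceq W(z)\preceq I$. Take independent copies $(z_k,\gamma_k)$ of the coupling. Since $zz^\top=\kappa^2\big(\mathbb E[\gamma\gamma^\top\mid z]-W(z)\big)$,
$$
\frac1n\sum_k\big(\mathbb Ezz^\top-z_kz_k^\top\big)
=\kappa^2\,\mathbb E\Big[\frac1n\sum_k(I-\gamma_k\gamma_k^\top)\,\Big|\,z_1,\dots,z_n\Big]+\kappa^2N, \tag{17}
$$
where $N=\frac1n\sum_k(W(z_k)-\mathbb EW(z))$. The conditional expectation is controlled by (16) and Jensen's inequality.

For the last term, $\mathbb E\|Nu_e\|^2\le1/n$, and changing one sample changes $\|Nu_e\|$ by at most $1/n$. McDiarmid's inequality gives
$$\mathbb P\big(\|Nu_e\|>(1+\sqrt t)/\sqrt n\big)\le\exp(-2t).$$
Hence $\max_{e\ni i}\|Nu_e\|^2$ has $L^q$ norm at most $C(q+\log d_i)/n$. By (7),
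$$F(N)^2\le2\rho\sum_i\max_{e\ni i}\|Nu_e\|^2 .$$
Theorem 1(a) now gives $\|F(N)\|_{L^q}\le C\sqrt{\rho(M+pq)/n}=C\epsilon\rho$. So the value of $F$ at the left side of (17) has $L^q$ norm at most $CK^2\epsilon\rho$.

For general $z$, take its conditional expectations along an increasing sequence of finite partitions that generates the Borel sets. By Jensen's inequality they have the property in item 1, and they converge to $z$ almost surely and in $L^2$. Fatou's lemma gives $\|F(G)\|_{L^q}\le CK^2\epsilon\rho$.

Choose $\epsilon=c/K^2$ so that this is at most $\rho/3$. Markov's inequality gives $\mathbb P(F(G)\ge\rho)\le3^{-q}\le\exp(-s)$. Finally, $\rho/(2(p-1))\le C_K(\bar m+s)/n$. ∎

### 5.3 Proof of Theorem 3

The CGLE exists almost surely. Apply Proposition 1 with a constant $\epsilon$ for which $C\epsilon\le1/2$. By (6), (15) and Lemma 1,
$$
\frac12D(\widehat A)\le\Xi+\sum_i\Big(1+\max_{e\ni i}\frac{r_e^\star}{h_e}\Big)\max_{e\ni i}\zeta_e .
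$$
Let $q=\lfloor n/4\rfloor$, so that $q\ge\max\{2,n/8\}$. The inverse moments of $\chi^2_n$ give
$$\mathbb E(r_e^\star/h_e)^q=\prod_{l=1}^q\frac n{n-2l}\le2^q .$$
Therefore $\|\max_{e\ni i}r_e^\star/h_e\|_{L^2}\le2d_i^{1/q}\le C$. The Cauchy–Schwarz inequality now gives $\mathbb ED(\widehat A)\le CM/n$. ∎

## 6 Optimality

In this section the signals are i.i.d. $N(0,(L^\star)^{-1})$. An estimator $\widetilde L$ may be any function of the data that is positive definite on $\mathbf 1^\perp$. It need not be a Laplacian.

**Theorem 4.** *There are universal constants $c,C$ such that, for every connected $\mathcal E$ and every $n\ge C\log(1+d_{\max})$,*
$$
\inf_{\widetilde L}\ \sup_{L^\star\in\mathcal L_p(\mathcal E)}\mathbb E\,L^{ss}(\widetilde L,L^\star)\ge c\,\frac{\bar m}{n}.
$$

Together with Theorem 3, this shows that the minimax risk has order $\bar m/n$ and that the CGLE attains it.

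**Remark 1.** The number of edges does not determine the rate. Let $p=n^3$. The complete bipartite graph with smaller side $n$ has average degree about $2n$, and its minimax rate is $\log(n)/n$. A $2n$-regular graph has minimax rate $\sqrt{\log(n)/n}$.

### 6.1 Proof of Theorem 4

We put a prior with independent coordinates $\theta=(\theta_\alpha)$ on a finite family $\{L_\theta\}\subset\mathcal L_p(\mathcal E)$. Let $P_\theta$ be the law of the whole sample $X$. Let $\theta'$ be drawn from the posterior, independently of $\theta$ given $X$. Marginally, $\theta'$ has the prior law. Define
$$
J_L=\log\det\mathbb E[L_\theta\mid X]-\mathbb E[\log\det L_\theta\mid X],
$$
and define $J_\Sigma$ in the same way with $L_\theta^{-1}$ in place of $L_\theta$. Both are nonnegative, by concavity of $\log\det$.

**Lemma 2.** *Every estimator satisfies $\mathbb ED(\widetilde L,L_\theta)\ge\mathbb EJ_L+\mathbb EJ_\Sigma$. Moreover, $\mathbb EJ_L\ge\frac12\mathbb E\|\Delta\|_F^2$, where*
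$$
\Delta=(L_\theta+L_{\theta'})^{-1/2}(L_\theta-L_{\theta'})(L_\theta+L_{\theta'})^{-1/2}.
$$

*Proof.* Let $\bar L$ and $\bar\Sigma$ be the posterior means of $L_\theta$ and $L_\theta^{-1}$. Applying $\lambda-1\ge\log\lambda$ to eigenvalues,
$$
\mathbb E[D(\widetilde L,L_\theta)\mid X]=\operatorname{tr}(\widetilde L\bar\Sigma-I)+\operatorname{tr}(\widetilde L^{-1}\bar L-I)\ge\log\det\bar\Sigma+\log\det\bar L=J_L+J_\Sigma .
$$
By concavity, $J_L$ is at least the conditional expectation of
$$
\log\det\frac{L_\theta+L_{\theta'}}2-\frac{\log\det L_\theta+\log\det L_{\theta'}}2=-\frac12\log\det(I-\Delta^2)\ge\frac12\|\Delta\|_F^2 .\qquad∎
$$

The next lemma is a form of Fano's inequality.

**Lemma 3.** *Suppose that every value of $\theta_\alpha$ has prior probability at most $\pi\le1/2$. Let $\theta^{(\alpha)}$ be obtained from $\theta$ by redrawing $\theta_\alpha$ from the prior. If $\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{(\alpha)}})\le\frac19\log(1/\pi)$, then $\mathbb P(\theta_\alpha\ne\theta_\alpha')\ge1/4$.*

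*Proof.* By data processing, independence of the coordinates and convexity, the mutual information satisfies
$$I(\theta_\alpha;\theta_\alpha')\le I(\theta_\alpha;X)\le I(\theta_\alpha;X\mid\theta_{-\alpha})\le\tfrac19\log(1/\pi).$$
The event $\{\theta_\alpha=\theta'_\alpha\}$ has probability at most $\pi$ under the product of the marginals. Suppose that its true probability exceeds $3/4$, and let $\kappa\le I(\theta_\alpha;\theta'_\alpha)$ be the binary divergence between these two probabilities. Then $\kappa\ge1/8$ by Pinsker's inequality, and also $\kappa\ge\frac34\log(1/\pi)-\log2$. Hence
$$\tfrac34\log(1/\pi)\le(1+8\log2)\kappa<\tfrac{27}4\kappa,$$
which is a contradiction. ∎

It suffices to find a prior with $\mathbb EJ_L+\mathbb EJ_\Sigma\ge cM/n$. We will use the bound $\mathrm{KL}(P_\theta\|P_{\vartheta})\le\frac n2D(L_\theta,L_\vartheta)$.

Let $\delta=1/128$, and call a node $i$ a *hub* if $m_i>\delta n$. Let $L^0$ be the CGL with *base weights* $w_e^0=\exp(-t_e)$, and let $r^0$ denote its resistances. In $L^0$, a node $i$ that is not a hub has weighted degree $m_i$. The total base weight is at least $M/2$. We distinguish three cases.

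**Part 1: $M\le32p$.** Fix a spanning tree of $\mathcal E$. Draw its weights independently and uniformly from $\{1,1+\eta\}$, where $\eta=1/(3\sqrt n)$. All the $L_\theta$ are diagonal in the coordinates given by the differences along the tree edges. Changing one weight costs divergence at most $n\eta^2/2=1/18<\frac19\log2$. Lemma 3 gives
$$
\mathbb E\|\Delta\|_F^2=\sum_e\mathbb E\Big(\frac{w_e-w_e'}{w_e+w_e'}\Big)^2\ge\frac{p-1}4\cdot\frac{\eta^2}9\ge\frac{cM}n .
$$

**Part 2: $M>32p$, and the edges that avoid hubs have base weight at least $M/4$.** We arrange these edges in groups and hide one extra weight in each group.

*Forming the groups.* Lemma 1 gives $\sum_ew_e^0r_e^0m_e\le M$. Discard the edges with $r_e^0>16/m_e$, which loses base weight at most $M/16$. Assign each remaining edge to an endpoint $j$ with $m_j=m_e$, called its *center*. Call the other endpoint *outer*. Give the edge class $b=1$ if $t_e\le1$, and otherwise the class $b\in\{2,4,\dots\}$ with $b/2<t_e\le b$. At each center $j$, form groups as follows.

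- Split the edges of class 1 into pairs. At most one edge is left over.
- Split the edges of each class $b\ge2$ greedily into groups of base weight in $[b,b+1]$. Weight less than $b$ is left over. A class that occurs has $b<2t_e\le2\delta m_j$, so these leftovers total at most $4\delta m_j$.

The grouped edges have base weight at least $M/4-M/16-p-4\delta M\ge M/8$. A group $\alpha$ of class $b_\alpha$ has base weight at most $2b_\alpha$. Hence $\sum_\alpha b_\alpha\ge M/16$.

Let $\pi_\alpha$ be the uniform distribution on the group if it has class 1, and the distribution proportional to $w^0$ otherwise. In both cases,
$$
\pi_\alpha(e)\le\min\{1/2,\exp(-b_\alpha/2)\},\qquad b_\alpha\pi_\alpha(e)\le2w_e^0. \tag{18}
$$
We also regard $\pi_\alpha$ as a distribution on the outer endpoints. Let $\mu_\alpha$ be the smallest effective degree among them. Let $\bar r_\alpha$ be the mean of $r^0_{ii'}$ for independent $i,i'\sim\pi_\alpha$.

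The quadratic form $\sum_\alpha b_\alpha\operatorname{Var}_{i\sim\pi_\alpha}(x(i))$ is that of a Laplacian $L^1$, in which group $\alpha$ puts weight $b_\alpha\pi_\alpha(i)\pi_\alpha(i')$ on the pair $\{i,i'\}$. Each variance is at most the second moment about the value at the center, so (18) gives $L^1\preceq2L^0$. The resistances of $L^0+L^1$ are therefore at least $r^0/3$. Lemma 1, applied to $L^0+L^1$ with $\xi_{ii'}=\min(m_i,m_{i'})$, gives
$$\sum_\alpha b_\alpha\mu_\alpha\bar r_\alpha\le6M .$$
Discard the groups with $\mu_\alpha\bar r_\alpha>192$. The remaining groups satisfy $\sum_\alpha b_\alpha\ge M/32$.

*The prior.* Draw one edge $\theta_\alpha\sim\pi_\alpha$ from each group, and set
$$
L_\theta=L^0+\sum_\alpha\omega_\alpha\,g_{\theta_\alpha}g_{\theta_\alpha}^\top,\qquad\omega_\alpha^2=2^{-17}\,b_\alpha\frac{m_j\mu_\alpha}n,
$$
where $j$ is the center of $\alpha$. Since $m_j\mu_\alpha/n\le b_\alpha$, we have $\omega_\alpha\le b_\alpha$.

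Every $L_\theta$ dominates $L^0$, and $\|yy^\top-y'y'^\top\|_F\le(\|y\|+\|y'\|)\|y-y'\|$ for any vectors $y,y'$. So two matrices that differ only by replacing $\theta_\alpha=(i,j)$ with $(i',j)$ satisfy
$$
D\le\omega_\alpha^2\Big(\sqrt{r^0_{ij}}+\sqrt{r^0_{i'j}}\Big)^2r^0_{ii'}\le\frac{64\,\omega_\alpha^2\,r^0_{ii'}}{m_j}.
$$
The average divergence in Lemma 3 is thus at most $32\cdot192\cdot2^{-17}b_\alpha\le b_\alpha/18$. By (18) and Lemma 3, $\mathbb P(\theta_\alpha\ne\theta_\alpha')\ge1/4$.

*Controlling the degrees.* For a node $v$ that is not a hub, define
$$\lambda_v(\theta)=m_v+\sum_\alpha b_\alpha\mathbf 1\{v\in\theta_\alpha\}.$$
This bounds the weighted degree of $v$ in $L_\theta$. The terms of the sum are independent, and their means total at most $2m_v$ by (18). Each term is at most $\max\{1,2\delta m_v\}\le3m_v$. Hence $\mathbb E\lambda_v^2\le15m_v^2$, and $\Lambda_v=\lambda_v(\theta)+\lambda_v(\theta')$ satisfies $\mathbb E\Lambda_v^2\le60m_v^2$.

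Call $v$ *overloaded* if $\Lambda_v>2^{14}m_v$. Consider the groups for which $\theta_\alpha$ or $\theta'_\alpha$ touches an overloaded node. The sum of their $b_\alpha$ is at most $\sum_v\Lambda_v\mathbf 1\{v\text{ overloaded}\}$, whose mean is at most $60M/2^{14}\le M/256$.

Call a group *good* if $\theta_\alpha\ne\theta_\alpha'$ and neither edge touches an overloaded node. Then
$$
\mathbb E\sum_{\alpha\text{ good}}b_\alpha\ge\frac M{128}-\frac M{256}=\frac M{256}.
$$

*The loss.* Let $\Theta$ be the diagonal matrix of weighted degrees of $L_\theta+L_{\theta'}$. Since $L_\theta+L_{\theta'}\preceq2\Theta$ on $\mathbb R^p$,
$$
4\|\Delta\|_F^2\ge\|\Theta^{-1/2}(L_\theta-L_{\theta'})\Theta^{-1/2}\|_F^2\ge\sum_{(i,j)\in\mathcal E}\frac{(w_{ij}-w'_{ij})^2}{\Theta_{ii}\Theta_{jj}} .
$$
In a good group, at least one of the edges $\theta_\alpha,\theta_\alpha'$ has an outer endpoint $i$ with $m_i\le2\mu_\alpha$. Indeed, this holds for every edge of a group of class $b\ge2$, and in class 1 the two edges make up the whole group. That edge contributes at least $\omega_\alpha^2/(2^{29}m_j\mu_\alpha)=cb_\alpha/n$ to the sum. Thus $\mathbb E\|\Delta\|_F^2\ge cM/n$.

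**Part 3: $M>32p$, and the edges that touch hubs have base weight at least $M/4$.** Here the prior is a random tree in which many nodes choose a hub to attach to.

*Counting the choices.* There are at most $M/(\delta n)$ hubs. If the constant $C$ in the theorem is large enough, the edges between hubs have base weight at most
$$\frac M{\delta n}\,d_{\max}\exp(-\delta^2n)\le \frac M{16}.$$
Let $j$ be a node that is not a hub and has $k_j\ge1$ hub neighbors. Let $W_j$ be the base weight of its edges to them. Then $W_j\le m_j$ and $W_j\le k_j\exp(-\delta m_j)$, which imply $W_j\le1+\delta^{-1}\log k_j$. Consequently,
$$
\sum_j\log k_j\ge\delta\,(3M/16-p)\ge\delta M/8 .
$$

Consider the bipartite subgraph of $\mathcal E$ between the hubs and the other nodes. In each component that contains a hub, take a breadth first search tree rooted at a hub. At most $M/(\delta n)$ non-hubs have a child, because their children are hubs. Let $\mathcal A$ be the set of childless non-hubs with $k_j\ge2$. For $C$ large enough,
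$$
\sum_{j\in\mathcal A}\log k_j\ge\frac{\delta M}8-\frac{M\log d_{\max}}{\delta n}\ge\frac{\delta M}{16}. \tag{19}
$$

*The prior.* Give resistance $2^\ell$ to the edge from a node of depth $\ell$ to its parent. Complete the forest to a spanning tree of $\mathcal E$ with edges of unit weight.

If $j\in\mathcal A$ has depth $\ell_j$, its hub neighbors have depth $\ell_j\pm1$. The tree path between two distinct hub neighbors $i,i'$ avoids $\mathcal A$. It contains the parent edge of a deepest one of the two, and at most two edges of each depth up to $\ell_j+1$. Its resistance therefore satisfies
$$
2^{\ell_j-1}\le r_{ii'}\le2^{\ell_j+3}. \tag{20}
$$
For each $j\in\mathcal A$, replace the parent edge of $j$ by an edge to a uniformly chosen hub neighbor $\theta_j$, with weight
$$\omega_j=\frac{2^{-\ell_j}\log k_j}{36n}.$$
The result is again a spanning tree. Let $L_\theta$ be its CGL.

*The loss.* Use as coordinates the differences along the edges of the original spanning tree. Let $y$ collect the differences along the edges that are never replaced. For $j\in\mathcal A$, let $\eta_j$ be the difference between $j$ and its original parent. In a tree model the edge differences are independent. So the law of $y$ does not depend on $\theta$, and
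$$
\eta_j=f_{j,\theta_j}(y)+\varepsilon_j .
$$
Here the $\varepsilon_j\sim N(0,1/\omega_j)$ are independent of each other and of $y$. The functions $f_{j,i}$ are linear, and $f_{j,i}(y)-f_{j,i'}(y)$ has variance $r_{ii'}$.

Changing $\theta_j$ from $i$ to $i'$ costs divergence $n\omega_jr_{ii'}/2\le\frac19\log k_j$, by (20). Lemma 3 gives $\mathbb P(\theta_j\ne\theta_j')\ge1/4$.

The likelihood factors over $j$, so the $\theta_j$ are independent under the posterior. In the posterior mean of the covariance of $(y,\eta)$, the Schur complement of the $y$ block is therefore diagonal. Its entries are $1/\omega_j+\nu_j$, where $\nu_j=\frac12\mathbb E[r_{\theta_j\theta_j'}\mid X]$. For each fixed $\theta$, the same Schur complement is diagonal with entries $1/\omega_j$.

The quantity $J_\Sigma$ is invariant under a fixed linear change of coordinates. By (20), $\omega_j\nu_j\le1$ and $\mathbb E\nu_j\ge2^{\ell_j-4}$. With (19), we conclude that
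$$
\mathbb EJ_\Sigma=\sum_{j\in\mathcal A}\mathbb E\log(1+\omega_j\nu_j)\ge\frac12\sum_{j\in\mathcal A}\omega_j2^{\ell_j-4}\ge\frac{cM}n .
$$

By Theorem 1(b), the three cases are exhaustive. In each of them, Lemma 2 gives $\mathbb ED(\widetilde L,L_\theta)\ge cM/n$. Dividing by $2(p-1)$ proves the theorem. ∎

## 7 Conclusion

For every connected constraint graph, the minimax risk of Laplacian estimation in the symmetrized Stein loss has the order of the average effective degree divided by the sample size. The CGLE attains this rate without tuning. The corresponding bound for sub-Gaussian data contains both consistency theorems of Pavez (2022).

Several questions remain. We have not optimized the constants, and we do not treat $n\ll\log d_{\max}$. Our rates are worst case over $\mathcal L_p(\mathcal E)$, so they also do not say when the CGLE adapts to a true graph much sparser than $\mathcal E$.

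## Appendix A: Proof of Corollary 1

The inequalities $x/(1+x)\le\log(1+x)\le x/\sqrt{1+x}$, at $x=d^2/n$, imply
$$
d\exp\big(-\psi_n(d)^2/n\big)\le\psi_n(d),\qquad
\max\big\{\sqrt{nt},\,d\exp(-t)\big\}\ge\tfrac12\psi_n(d)\quad\text{for all }t\ge0. \tag{21}
$$
For the second inequality, distinguish whether $t$ is above or below $\frac14\log(1+x)$.

(a) If $\psi_n(\bar d)>n$, the claim follows from $m_i\le n$. Otherwise take $y_i=\psi_n(\bar d)$ for all $i$ in Theorem 1(c), and use (21).

(b) Equation (2) has a constant solution, so all $m_i$ equal $\bar m$ by uniqueness. With $t=\bar m^2/n$, Theorem 1(b) gives $\bar m\ge\frac d2\exp(-t)$. Now apply (21).

(c) Write $\psi=\psi_n(\sqrt{ab})$. By uniqueness and symmetry, $m_i$ is constant on each side, so all $t_e$ equal some $t$. The arithmetic–geometric mean inequality gives $M\ge2\sqrt{abnt}$, and Theorem 1(b) gives $M\ge ab\exp(-t)$. Hence $M\ge\frac12\sqrt{ab}\,\psi$ by (21). Theorem 1(a) gives $M\ge\frac12a\log(1+b)$.

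For the upper bound, use Theorem 1(c). If $\sqrt{a/b}\,\psi\le n$, take $y=\sqrt{b/a}\,\psi$ on the larger side and $y=\sqrt{a/b}\,\psi$ on the smaller side. The objective is then at most $3\sqrt{ab}\,\psi$. Otherwise take $y=\log(1+b)$ on the larger side and $y=n$ on the smaller side. The objective is at most $a\log(1+b)+bn+a$, and $bn\le\sqrt{ab}\,\psi$. ∎

## Appendix B: Auxiliary lemmas

Let $z_1,\dots,z_n$ be independent standard Gaussian vectors, and let $G_k=I-z_kz_k^\top$. A sequence is *predictable* if its $k$th term depends only on $z_1,\dots,z_{k-1}$.

Diagonalizing $B$ and using $b-\frac12\log(1+2b)\le2b^2$ for $|b|\le1/4$ shows that
$$
\mathbb E\exp\langle B,G_k\rangle\le\exp(2\|B\|_F^2)\quad\text{for symmetric }B\text{ with }\|B\|_F\le1/4. \tag{22}
$$

**Lemma 4.** *Let $B_k$ be predictable symmetric matrices with $\|B_k\|_F\le1$. Let $0<\eta\le1/4$ and $s>0$.*

*(a) With probability at least $1-2\exp(-s)$, for all $k\le n$,*
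$$\Big|\sum_{l\le k}\langle B_l,G_l\rangle\Big|\le2\eta\sum_{l\le k}\|B_l\|_F^2+\frac s\eta .$$

*(b) With probability at least $1-3\exp(-s)$, for all $k\le n$,*
$$|\langle B_k,G_k\rangle|\le4\|B_k\|_F(s+\log n).$$

*Proof.* By (22), the two processes $\exp\big(\pm\eta\sum_{l\le k}\langle B_l,G_l\rangle-2\eta^2\sum_{l\le k}\|B_l\|_F^2\big)$ are supermartingales. The maximal inequality gives (a). For (b), apply (22) conditionally to $\pm B_k/(4\|B_k\|_F)$, then use Markov's inequality and a union bound. ∎

**Lemma 5.** *Let $T_k$ be predictable linear maps from symmetric matrices to a Euclidean space. Suppose that $\|T_k(B)\|\le\|B\|_F$ for all $B$, and that the squared Hilbert–Schmidt norm $\sigma_k^2$ of $T_k$ is at most $n$. There is a universal constant $C_0$ such that for $s\ge1$, with probability at least $1-\exp(-s)$,*
$$
\Big\|\sum_{k=1}^nT_k(G_k)\Big\|^2\le C_0\Big(\sum_{k=1}^n\sigma_k^2+ns+s^2\Big).
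$$

*Proof.* We first treat one increment. Fix a map $T$ as in the statement, with squared Hilbert–Schmidt norm $\sigma^2$. Put
$$f(z)=\|T(I-zz^\top)\|,\qquad f_1(z)=\sup_{\|y\|\le1}\|T^*(y)z\| .$$
Then $\mathbb Ef^2=2\sigma^2$ and $\|\nabla f\|\le2f_1$. The function $f_1$ is 1-Lipschitz. Bounding $f_1^2$ by the sum of $\|T^*(y)z\|^2$ over an orthonormal basis gives $\mathbb Ef_1^2\le\sigma^2$. Two applications of (5) yield
$$\|f\|_{L^q}\le C(\sigma\sqrt q+q),\qquad q\ge2 .$$

Let $\phi(x)=\min\{x^2/n,4x\}$. By Markov's inequality, $\phi(f)$ is stochastically dominated by
$$
U=C_1\big(\sigma^2E/n+\min\{E^2/n,E\}\big),
$$
where $E-2$ is a standard exponential variable. Note that $U\le2C_1E$ and $U\le C_1(\sigma^2+1)E^2/n$. Let $\eta_0=\min\{1/8,1/(4C_1)\}$. Since $\exp(x)\le1+x\exp(x)$, for $0<\eta\le\eta_0$ we obtain
$$
\mathbb E\exp(\eta\phi(f))\le\exp\big(C_2(\sigma^2+1)/n\big). \tag{23}
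$$

Now let $\xi_k=T_k(G_k)$, and define
$$W_k=\sum_{l\le k}\xi_l,\qquad X_k=\sqrt{n^2+\|W_k\|^2}-n,\qquad y_k=\frac{W_{k-1}}{n+X_{k-1}} .$$
Then $\|y_k\|^2\le\min\{1,2X_{k-1}/n\}$. Concavity of the square root gives $X_k-X_{k-1}\le y_k^\top\xi_k+\|\xi_k\|^2/(2n)$. Also $X_k-X_{k-1}\le\|\xi_k\|\le y_k^\top\xi_k+2\|\xi_k\|$. Hence
$$
X_k-X_{k-1}\le\langle T_k^*(y_k),G_k\rangle+\tfrac12\phi(\|\xi_k\|).
$$
By the Cauchy–Schwarz inequality, (22) and (23), for $\eta\le\eta_0$,
$$
\begin{aligned}
\mathbb E[\exp(\eta X_k)\mid z_1,\dots,z_{k-1}]
&\le\exp\big(\eta X_{k-1}+4\eta^2\|y_k\|^2+C_2(\sigma_k^2+1)/n\big)\\
&\le\exp\big(\eta(1+1/n)X_{k-1}+C_2(\sigma_k^2+1)/n\big).
\end{aligned}
$$
Put $\eta_k=\eta_0(1+1/n)^{-k}$, which is at least $\eta_0/3$ for $k\le n$. Then
$$\exp\Big(\eta_kX_k-C_2\sum_{l\le k}(\sigma_l^2+1)/n\Big)$$
is a supermartingale. So $X_n\le C\big(\frac1n\sum_k\sigma_k^2+s\big)$ with probability at least $1-\exp(-s)$. The claim follows from $\|W_n\|^2=X_n^2+2nX_n$ and $\frac1n\sum_k\sigma_k^2\le n$. ∎
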